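\documentclass[reprint,aps,prl,onecolumn]{revtex4-1}
\usepackage{amssymb,amsmath,amsfonts,amsthm,hyperref}
\usepackage{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{algorithm}{Algorithm}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\mix}{t_{\mathrm{mix}}}
\newcommand{\cycle}{\mathcal{C}_0}
\newcommand{\worm}{\mathcal{W}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\sQ}{\mathcal{Q}}
\newcommand{\sV}{\mathcal{V}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\newcommand{\<}{\langle}
\renewcommand{\>}{\rangle}

\begin{document}

\title{The worm algorithm is rapidly mixing precisely for potentials convex in $|\phi|^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

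\begin{abstract}
We determine the one- and two-component ferromagnetic lattice fields for which the Prokofiev-Svistunov (worm) algorithm mixes rapidly on
all graphs, for all couplings and all masses. They are exactly those whose single-site potential is a convex function of $|\phi|^2$. For
these models, which need not have the Lee-Yang property, we obtain a fully-polynomial approximation scheme for the partition function. For
every other single-site measure, the algorithm can take exponential time and approximating the partition function is \#BIS-hard.
\end{abstract}
\maketitle

Much of our quantitative knowledge of spin systems and lattice field theories comes from Markov-chain Monte Carlo. A simulation can be
trusted only if its chain has had time to equilibrate, and at or below the critical temperature there are few models for which this can be
guaranteed.

The worm algorithm of Prokofiev and Svistunov (PS)~\cite{PS} was proposed as a general method. One expands the Boltzmann weight in closed
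currents, opens a pair of defects, and lets one defect wander. The original examples included the Ising, XY and complex $|\phi|^4$ models,
and the method performs very well in numerical tests~\cite{DGS,KVW}.

The first proof of rapid mixing for a PS algorithm is due to Collevecchio, Garoni, Hyndman and Tokarev~\cite{CGHT}. They treated the Ising
model on all graphs and at all temperatures, and anticipated extensions to other models. Their method has since been used for Ising
correlations at any distance~\cite{GJ19} and for the Ising random-cluster dynamics~\cite{GuoJerrum}, whose analysis was recently much
sharpened in~\cite{FGZ}. A related algorithm mixes rapidly for quantum XY models~\cite{RT}, and the partition function of the classical XY
model can be approximated at every temperature by a reduction to permanents~\cite{Miao}.

Less is known when the spins have variable length. The $\phi^4$ model is a limit of Ising ferromagnets~\cite{SG}, to which the algorithm of
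Jerrum and Sinclair~\cite{JS} applies. All such limits have the Lee-Yang property, however, and by a theorem of Newman~\cite{Newman} no
polynomial potential of degree six or more has that property for every mass. To our knowledge, no polynomial-time algorithm of any kind was
known for the $\phi^6$ ferromagnet with arbitrary graph, couplings and mass.

In this Letter we settle, for spins with one or two components, how far the theorem of~\cite{CGHT} extends. We prove rapid mixing whenever
the potential is convex in $|\phi|^2$. We also prove that this condition is necessary, both for the PS algorithm and, under a standard
complexity assumption, for any efficient approximation of the partition function. The main new tool is a correlation inequality which says
that Gaussian integration by parts survives, as an upper bound, for every increasing function of the spin lengths.

Our state spaces are countably infinite, so we keep track of the initial state $\omega$. For a chain with transition matrix $P$ and
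stationary distribution $\pi$, let
\[
\mix(\omega,\delta):=\min\{t:\|P^t(\omega,\cdot)-\pi\|_{\mathrm{TV}}\le\delta\}.
\]

Fix $N\in\{1,2\}$ and an $O(N)$-invariant probability measure $\rho\ne\delta_0$ on $\RR^N$. We assume throughout that
\begin{equation}
\int\exp(|\phi|^{2+\kappa})\,\rho(d\phi)<\infty\quad\text{for some }\kappa>0 .
\label{tail}
\end{equation}
We call an $O(N)$-invariant measure \emph{repulsive} if it has a density $B(|\phi|^2)$ with $B$ log-concave on $[0,\infty)$, or if it is
concentrated on a sphere of positive radius. Thus $B=e^{-U}$ with $U$ convex, and we allow $U=+\infty$ outside an interval. The spheres give
the Ising and XY models.

An \emph{instance} consists of a finite simple graph $G=(V,E)$ with $n$ vertices, couplings $J_e>0$, and mass parameters $a_v\in\RR$. Let
$\rho_v$ be the probability measure proportional to $e^{a_v|\phi|^2}\rho(d\phi)$, and put
\[
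H(\phi)=\sum_{uv\in E}J_{uv}\,\phi_u\cdot\phi_v,\qquad Z=\int e^{H}\prod_v\rho_v(d\phi_v).
\]
We write $\<\cdot\>$ for the Gibbs expectation. The \emph{size} of the instance is $s=n+\sum_eJ_e+\sum_v|a_v|$, and $J_*=1+\sum_eJ_e$.

A \emph{current} $A$ places $A_e\ge0$ links on each edge $e$ if $N=1$, and on each directed edge $e$ if $N=2$. For $N=1$, all references to
the direction of a link are to be ignored. Let $|A|$ be the number of links and $d_v(A)$ the number of links meeting $v$. A collection of
links is \emph{balanced} if all degrees are even ($N=1$), or if in-degree equals out-degree at each vertex ($N=2$). Let $\cycle$ be the set
of balanced currents. The state space $\worm$ consists of the triples $\omega=(A,x,y)$ such that $A$ becomes balanced when an extra link is
added from the \emph{head} $x$ to the \emph{tail} $y$. With $m_v(k)=\int|\phi|^k\rho_v(d\phi)$, define
\[
w(A)=\prod_e\frac{(J_e/N)^{A_e}}{A_e!},\qquad
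\lambda(A)=w(A)\prod_vm_v(d_v),\qquad
W(\omega)=w(A)\prod_vm_v(d_v+\delta_{vx}+\delta_{vy}).
\]
Expanding $e^H$, with $\RR^2$ identified with $\mathbb{C}$, gives $Z=\sum_{A\in\cycle}\lambda(A)$ and
$Z\<\phi_x\cdot\phi_y\>=\sum_AW(A,x,y)$. On a graph without isolated vertices, the following lazy chain is reversible with respect to
$\pi\propto W$.

\begin{algorithm}[PS algorithm]\label{alg}
From $\omega=(A,x,y)$, hold with probability $1/2$. Otherwise attempt one of the following, each with equal probability.
\begin{algorithmic}
\STATE \textbf{Shift.} Pick a neighbour $z$ of $x$ uniformly. By a fair coin, either add a link from $x$ to $z$, or delete a link from $z$
to $x$ (holding if there is none). Move the head to $z$. Accept the new state $\omega'$ with probability
$\min\{1,W(\omega')\deg(x)/[W(\omega)\deg(z)]\}$.
\STATE \textbf{Jump.} If $x\neq y$, hold. If $x=y$, pick $z\in V$ uniformly, and accept $\omega'=(A,z,z)$ with probability
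$\min\{1,W(\omega')/W(\omega)\}$.
\end{algorithmic}
\end{algorithm}

We also consider the problem of computing $Z$ in the presence of fields $h_v\ge0$. These add $\sum_vh_v\,\mathbf{e}_1\cdot\phi_v$ to $H$,
and $\sum_vh_v$ to $s$. A fully-polynomial randomized approximation scheme (fpras) takes rational data and $\epsilon>0$, and with
probability at least $3/4$ returns $Z$ to relative error $\epsilon$, in time polynomial in $s$, $1/\epsilon$ and the length of the input.
Recall that \#BIS is the problem of counting the independent sets of a bipartite graph~\cite{DGGJ}; it is widely conjectured to have no
fpras. Our two main results are as follows.

\begin{theorem}\label{fast}
If $\rho$ is repulsive, there is a polynomial, depending only on $\rho$, such that for every instance, every $\omega\in\worm$ and every
$\delta\in(0,1)$,
\[
\mix(\omega,\delta)\le\poly\Bigl(s,\ \log\frac1{\delta\,\pi(\omega)}\Bigr).
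\]
In particular, the mixing time from the empty current is polynomial in $s$ and $\log(1/\delta)$.
\end{theorem}

\begin{theorem}\label{slow}
If $\rho$ is not repulsive, there is a rational $a$ for which the following hold when all $a_v=a$.
\begin{enumerate}
\item[(i)] There are $\beta,c>0$ such that, on the complete graph with $J_e=\beta/n$ and $n$ large, some state $\omega$ with
$\log(1/\pi(\omega))=O(n\log n)$ has $\mix(\omega,1/4)\ge e^{cn}$.
\item[(ii)] An fpras for $Z$ with non-negative fields would yield an fpras for \#BIS.
\end{enumerate}
\end{theorem}

The fpras which complements part (ii) is Corollary~\ref{fpras} below. Theorem~\ref{fast} covers the XY and $|\phi|^4$ algorithms
of~\cite{PS}, and every polynomial in $|\phi|^2$ of degree at least two with non-negative coefficients. For the potential
$|\phi|^6+g|\phi|^4$, the boundary between the two theorems lies exactly at $g=0$.

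We prove Theorem~\ref{fast} in three steps. Lemma~\ref{unit} treats spins of fixed length by a path argument. Lemma~\ref{ibp} is the
correlation inequality. Lemma~\ref{radial} uses it to show that freezing the lengths reduces the variance of a function of the current by at
most a polynomial factor. The letters $C,c$ denote positive constants which depend at most on $\rho$.

A \emph{move} is an unordered pair $\{\omega,\omega'\}$ of distinct states related by a shift or a jump. The current of a move is the
larger of its two currents. For bounded $f:\worm\to\RR$ let
\[
\sQ(f)=\sum_{\{\omega,\omega'\}}(1+|A|)^4\,\lambda(A)\,[f(\omega)-f(\omega')]^2,
\]
where the sum is over moves and $A$ is the current of the move. Fix a vertex $o$. On $\cycle$, define $f_0(A)=f(A,o,o)$ and the probability
measure $\mu=\lambda/Z$.

\begin{lemma}\label{unit}
If every $\rho_v$ is uniform on the unit sphere, then, with $C$ an absolute constant,
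\[
\sum_{\omega=(A,x,y)}w(A)\,[f(\omega)-\mu(f_0)]^2\le Cn^2J_*^4\,\sQ(f).
\]
\end{lemma}

\begin{proof}
We follow the argument of~\cite{CGHT}, using random pairings at the vertices as in~\cite{MW,McQuillan}. Here $\lambda=w$. By Jensen's
inequality, $Z$ times the left side is at most
\begin{equation}
\sum_{(I,x,y)\in\worm}\ \sum_{F\in\cycle}w(I)w(F)\,[f(I,x,y)-f_0(F)]^2 .
\label{two copies}
\end{equation}
Let $\Gamma$ be the multigraph formed by the \emph{ordinary} links $I+F$ and an extra link $e_*$ from $x$ to $y$. Label its links, and let
$L$ be their number. Colour $I$ and $e_*$ red, and $F$ blue. Since $w(I)w(F)=w(I+F)\prod_e\binom{I_e+F_e}{I_e}$, we may
regard~\eqref{two copies} as a sum over $\Gamma$, with weight $w(I+F)$, and over the colourings of $\Gamma$ in which $e_*$ is red and both
colours are balanced.

At each vertex, pair up the ends of the links of $\Gamma$. For $N=1$ every pairing is \emph{admissible}. For $N=2$, put an arrow along each
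blue link and against each red link, and call a pairing admissible if it matches incoming with outgoing arrows. A vertex of degree $2k$ has
$(2k-1)!!$ admissible pairings in the first case and $k!$ in the second. The total number $p(\Gamma)$ therefore does not depend on the
colouring. Choose an admissible pairing uniformly.

The pairing decomposes $\Gamma$ into closed trails. Take first the trail containing $e_*$, and begin by crossing $e_*$ from $y$ to $x$. Take
the other trails in order of their least links, and begin each with that link. For $N=2$ follow the arrows, and for $N=1$ cross the least
link in a fixed direction. Change the colour of each link as it is crossed. The red ordinary links then evolve by shifts, with the tail at
the starting vertex of the trail in progress. Inserting a jump after each trail gives a path from $(I,x,y)$ to $(F,o,o)$ with at most $2L$
moves. By Cauchy-Schwarz, the square in~\eqref{two copies} is at most $2L$ times the sum of the squared increments of $f$ along this path.

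To each step attach the colouring $\chi$, just before or just after the step, whose red ordinary links form the current of that move. We
claim that, given $\Gamma$, a colouring $\chi$ is attached to at most $CL^3p(\Gamma)$ triples (initial colouring, pairing, step). First we
count pairings. For $N=1$ there are $p(\Gamma)$. For $N=2$, recolouring a link reverses its arrow, so the pairing is admissible for the
arrows of $\chi$ after at most two link ends are reversed, namely the extremities of the recoloured part of the trail in progress. This
leaves at most $(2L+1)^2p(\Gamma)$ pairings. Next, the pairing, the number of recoloured links and the direction of the trail in progress
determine which links have been recoloured. They therefore determine the initial colouring, and the step up to a bounded number of choices.
This proves the claim.

Let $A$ and $A'$ be the red and blue ordinary links of $\chi$. Summing over $\Gamma$ and $\chi$ bounds~\eqref{two copies} by
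\[
C\sum_{\{\omega,\omega'\}}w(A)\,[f(\omega)-f(\omega')]^2\sum_{x,y}\sum_{A'}w(A')\,(1+|A|+|A'|)^4,
\]
where $A'$ ranges over currents such that $A+A'+e_*$ is balanced. For $z\ge1$, the sum of $w(A')z^{|A'|}$ over these currents is the integral
of $e^{zH}$ against a monomial of modulus one in the spins. It is thus at most $e^{(z-1)J_*}Z$. Choosing $z=1+1/J_*$ gives
$\sum_{A'}w(A')(1+|A'|)^4\le CJ_*^4Z$, and the lemma follows.
\end{proof}

We turn to the lengths $r_v=|\phi_v|$, and write $\ell_v=r_v^2$. Given $r$, the directions $\sigma_v=\phi_v/r_v$ form an Ising or XY
model with couplings $J_{uv}r_ur_v$. Let $Z_r$ be its partition function, and $w_r(A)=w(A)\prod_vr_v^{d_v}$ its current weight. The law $\nu$
of $r$ is proportional to $Z_r$ times a product measure. The Griffiths-Ginibre inequalities~\cite{Ginibre} state that in these two models
the variables $\sigma_u\cdot\sigma_v$ have non-negative means and covariances. It follows that $\<\phi_u\cdot\phi_v\mid r\>$ is non-negative
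and increasing in $r$, and that $\partial_{r_u}\partial_{r_v}\log Z_r\ge0$ for $u\ne v$. By the FKG inequality~\cite{FKG}, increasing
functions of $r$ are then non-negatively correlated, whatever the invariant single-site measures.

In the next two lemmas the $\rho_v$ are arbitrary repulsive probability measures on the closed unit ball. Any such measure is a weak limit
of repulsive measures of either of the following kinds:
\begin{enumerate}
\item[(a)] $B$ is smooth on $[0,\infty)$, positive on $[0,1)$, and zero elsewhere;
\item[(b)] $B$ is smooth and positive on some $[\varepsilon^2,1]$ with $\varepsilon>0$, and zero elsewhere.
\end{enumerate}
To see this, convolve $B$ (a point mass, in the case of a sphere) with a narrow Gaussian, and multiply by
$e^{-\varepsilon/(1-\ell)}\mathbf{1}_{\ell<1}$ or by the indicator of $[\varepsilon^2,1]$. These operations preserve log-concavity.

\begin{lemma}\label{ibp}
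For every smooth increasing function $F$ of $\ell=(\ell_x)_{x\in V}$, and all $u,v\in V$,
\begin{equation}
\Cov(F,\phi_u\cdot\phi_v)\le\frac2N\sum_{x\in V}\<\phi_x\cdot\phi_v\>\,
\Bigl\langle\phi_u\cdot\phi_x\,\frac{\partial F}{\partial\ell_x}\Bigr\rangle .
\label{key}
\end{equation}
\end{lemma}

For a Gaussian field~\eqref{key} is an equality. For $F=\ell_x$ it is a case of the Gaussian inequality, which Brydges, Fr\"ohlich and
Spencer~\cite{BFS} derived from their random-walk representation. Identity~\eqref{walk} below is a differential form of that
representation.

\begin{proof}
Both sides are continuous under weak limits, so we may assume (a). Let $B(\ell)=\prod_xB_x(\ell_x)$ be the product of the single-site
densities, and let $\phi^1$ denote the first component of $\phi$. For $t\in[0,1)^V$, and smooth $\Phi$ on $[0,\infty)^V$ vanishing outside
$[0,1)^V$, put
\[
[\Phi](t)=\int\Phi(\ell+t)\,e^{H}d\phi,\qquad[\Phi]_{uv}(t)=\int\phi_u^1\phi_v^1\,\Phi(\ell+t)\,e^{H}d\phi .
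\]
For a family $X=(X_u(t))_{u\in V}$ define $(\sL X)_u=-2\,\partial X_u/\partial t_u-\sum_zJ_{uz}X_z$. Since
$\partial_{\phi_u^1}\Phi(\ell+t)=2\phi_u^1\,\partial_{t_u}\Phi(\ell+t)$, integration by parts in $\phi_u^1$ gives
\begin{equation}
(\sL[\Phi]_{\,\cdot\, v})_u=\delta_{uv}[\Phi].
\label{walk}
\end{equation}

The operator $\sL$ obeys a maximum principle: if $X$ is bounded and $C^1$, $X_u\to0$ as $t_u\to1$, and $\sL X\le0$, then $X\le0$. Indeed,
let $b(\tau)$ be the supremum of the positive part of $X_u(t)$ over all $u$ and all $t$ with $\sum_xt_x\ge\tau$. Integrating
$(\sL X)_u\le0$ in the coordinate $t_u$ gives $b(\tau)\le J_*\int_\tau^nb$, so $b=0$ by Gronwall's inequality.

Let $\<\cdot\>_t$ denote the model with single-site densities $B_x(\ell_x+t_x)$, and in this model evaluate all functions of $\ell$ at
$\ell+t$. Thus $\<F\>_t=[BF]/[B]$. As $B_x'/B_x$ is decreasing, the FKG inequality yields
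\begin{equation}
\partial_{t_x}\<F\>_t=\<\partial_xF\>_t+\Cov_t(F,B_x'/B_x)\le\<\partial_xF\>_t ,
\label{repulsion}
\end{equation}
where $\partial_x=\partial/\partial\ell_x$. Similarly, $K_t(u,v):=[B]_{uv}/[B]$ has $t_x$-derivative
$\Cov_t(\<\phi_u^1\phi_v^1\mid r\>,B_x'/B_x)\le0$. Hence $0\le K_t(u,v)\le K_0(u,v)$.

Now fix $v$, and set
\[
D_u=[BF]_{uv}-\<F\>_t\,[B]_{uv},\qquad Y_u=2\sum_xK_0(x,v)\,[B\,\partial_xF]_{ux}.
\]
When~\eqref{walk} is applied to $D$, the two terms containing $\delta_{uv}$ cancel. Using~\eqref{repulsion} and $\partial_uF\ge0$, we find
\[
(\sL D)_u=2\bigl(\partial_{t_u}\<F\>_t\bigr)[B]_{uv}\le2K_t(u,v)\,[B\,\partial_uF]\le2K_0(u,v)\,[B\,\partial_uF]=(\sL Y)_u .
\]
Both $|D_u|$ and $|Y_u|$ are at most a constant multiple of $[B]$, which is bounded and tends to zero as $t_u\to1$. The maximum principle
gives $D\le Y$. At $t=0$, after division by $[B]$ and use of $O(N)$ invariance, this is~\eqref{key}.
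\end{proof}

Couple the lengths to a balanced current by giving $A\in\cycle$ the conditional law $w_r(A)/Z_r$. The marginal law of $A$ is then $\mu$.

\begin{lemma}\label{radial}
Let $f_0:\cycle\to\RR$ be bounded, and let $\bar f(r)=\EE[f_0\mid r]$. Then
$\Var_\nu(\bar f)\le n^2J_*^3\int\Var(f_0\mid r)\,\nu(dr)$.
\end{lemma}

\begin{proof}
The functions $Z_r$, $\bar f$ and $\Var(f_0\mid r)$ are continuous on $[0,1]^V$, so we may assume (b), with a common $\varepsilon$. Then
$\nu$ has a smooth positive density on the box $[\varepsilon,1]^V$. Let $\sD(F,F')=\int\nabla F\cdot\nabla F'\,d\nu$, with gradients taken
in $r$, and let $\psi(r)=\sum_vr_v^2$.

Given $r$ and the other spins, $\phi_x$ feels a field of modulus at most $J_*$. Each of its components has variance at most $r_x^2$ in any
field, so its conditional mean has modulus at most $J_*r_x^2$. Consequently $\<\phi_v\cdot\phi_x\mid r\>\le J_*r_x^2$, a bound which also
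holds for $v=x$. Put $u=v$ in~\eqref{key}, sum over $v$, and use $\<\phi_x\cdot\phi_v\>\le1$. The result is
\begin{equation}
\Cov_\nu(F,\psi)\le\gamma^{-1}\sD(F,\psi),\qquad\gamma=\frac{2}{nJ_*}.
\label{one sided}
\end{equation}
By mollification, \eqref{one sided} holds for every increasing Lipschitz function $F$ on the box.

We upgrade~\eqref{one sided} to a Poincar\'e inequality by monotonicity. The idea of testing increasing functions against a single
observable is used for the Ising random-cluster model in~\cite{FGZ}. Let $T_t$ be the semigroup with Dirichlet form $\sD$. It describes
Langevin diffusion in the box with normal reflection. Each component of the drift is Lipschitz, and is increasing in the other coordinates.
Drive two copies $r,r'$ by the same noise. Reflection cannot increase $\sum_x(r_x-r_x')_+$, so by Gronwall's inequality this sum stays below
its initial value times an exponential in $t$. Hence $T_t$ preserves the class of increasing Lipschitz functions.

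Taking $F=T_t\psi$ in~\eqref{one sided} gives $\frac{d}{dt}\Cov_\nu(T_t\psi,\psi)\le-\gamma\Cov_\nu(T_t\psi,\psi)$. Now let $F$ be any
smooth function on the box, and choose $b$ so that $b\psi\pm F$ are both increasing. By FKG and the symmetry of $T_t$,
\[
0\le\Cov_\nu\bigl(T_t(b\psi-F),\,b\psi+F\bigr)=b^2\Cov_\nu(T_t\psi,\psi)-\Cov_\nu(T_tF,F).
\]
So $\Cov_\nu(T_tF,F)=O(e^{-\gamma t})$, which forces the spectral measure of $F-\nu(F)$ to be supported on $[\gamma,\infty)$. We conclude
that $\Var_\nu(F)\le\gamma^{-1}\sD(F,F)$.

Finally take $F=\bar f$, for which $r_x\partial_{r_x}\bar f=\Cov(f_0,d_x\mid r)$. Since $d_x$ is even,
\[
\EE[d_x^2\mid r]\le2\,\EE[d_x(d_x-1)\mid r]=2r_x^2\,\frac{\partial_{r_x}^2Z_r}{Z_r}\le2r_x^2J_*^2 .
\]
Cauchy-Schwarz gives $|\nabla\bar f|^2\le2nJ_*^2\Var(f_0\mid r)$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{fast}]
Suppose first that the $\rho_v$ are repulsive measures on the unit ball. For bounded $f:\worm\to\RR$ let
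$S_r=\sum_\omega w_r(A)[f(\omega)-\bar f(r)]^2$. Note that $\sum_\omega w_r(A)\le n^2Z_r$ and $Z_r\Var(f_0\mid r)\le S_r$. Writing $\int$
for integration of the lengths against $\prod_v\rho_v$, we have $\int w_r=\lambda$. Lemma~\ref{radial}, followed by Lemma~\ref{unit} with
couplings $J_{uv}r_ur_v$, therefore gives
\begin{equation}
\sum_\omega\lambda(A)[f(\omega)-\mu(f_0)]^2\le2\!\int\! S_r+2n^2Z\Var_\nu(\bar f)\le4n^4J_*^3\!\int\! S_r\le Cn^6J_*^7\,\sQ(f).
\label{bounded}
\end{equation}

Now consider a general instance. We need two elementary estimates. First, let $\theta=\min_vm_v(1)$. Log-convexity of moments gives
$m_v(k+1)\ge\theta\,m_v(k)$, so $W(\omega)\ge\theta^2\lambda(A)$. We claim that $\theta\ge cs^{-1/2}$. This is clear if the support of
$\rho$ avoids the origin. Otherwise the slope of $\log B$ is bounded below near $0$, so $B(\ell)\le CB(\ell')$ for $0<\ell\le\ell'\le c$.
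With $b=cs^{-1/2}$, it follows that $\rho_v(|\phi|\le b)\le C\rho_v(b<|\phi|\le2b)$, which implies the claim.

Second, for large $R$ let $W^R$ and $\lambda^R$ be the weights obtained by restricting each $\rho_v$ to $|\phi|\le R$, without
renormalizing. We have $|\sum_v\phi_v|^2e^H\prod_v(d\rho_v/d\rho)\le\prod_ve^{Cs(1+|\phi_v|^2)}$ and
$Cs|\phi|^2\le\frac12|\phi|^{2+\kappa}+\poly(s)$. So~\eqref{tail} gives
\begin{equation}
W(\worm)\le e^{\poly(s)},\qquad
W(\worm)-W^R(\worm)=\int_{\max_v|\phi_v|>R}\Bigl|\sum_v\phi_v\Bigr|^2e^H\prod_v\rho_v(d\phi_v)\le e^{\poly(s)-R^2/2}.
\label{truncation}
\end{equation}
A state with empty current has $W\ge\theta^2$, so the last sentence of the theorem will follow from the first.

Let $\sV(f)=\min_b\sum_\omega W(\omega)[f(\omega)-b]^2$, and let
$\sE(f)=\sum_{\{\omega,\omega'\}}W(\omega)P(\omega,\omega')[f(\omega)-f(\omega')]^2$. Adding a link multiplies $\lambda^R$ by at most
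$R^2J_*$. Hence a move with current $A$ satisfies
\[
W(\omega)P(\omega,\omega')\ge\frac{\min\{W(\omega),W(\omega')\}}{8n}\ge\frac{\theta^2\lambda^R(A)}{8nR^2J_*}.
\]
The restricted measures are repulsive, and~\eqref{bounded} is insensitive to their normalization. We apply it after the rescaling
$\phi\to\phi/R$, $J\to R^2J$, which leaves $\lambda^R$ unchanged, and we use $W^R\le R^2\lambda^R$. Split $\sQ$ at $|A|=k$. There are
$O(n^3)$ moves with a given current, and $\sum_{|A|=j}\lambda^R(A)\le(R^2J_*)^j/j!$. For $0\le f\le1$ we obtain
\begin{equation}
\sV(f)\le T\,\sE(f)+\eta,\qquad T=1+C\theta^{-2}n^7J_*^8R^{18}k^4,
\label{weak}
\end{equation}
where
\[
\eta=e^{\poly(s)-R^2/2}+Cn^9J_*^7R^{16}\sum_{j>k}(1+j)^4\frac{(R^2J_*)^j}{j!}.
\]
Choose $R$, and then $k$, polynomial in $s$ and $\log(1/\delta\pi(\omega))$, so that $\eta\le\delta^2\pi(\omega)\theta^2/2$. Since
$W(\worm)\ge\theta^2$, this gives $\eta\le\delta^2W(\omega)/2$.

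Let $\mathcal{A}\subseteq\worm$ and $f_t=P^t\mathbf{1}_{\mathcal{A}}$. Laziness implies $\sV(f_t)-\sV(f_{t+1})\ge\sE(f_t)$, so
by~\eqref{weak} we have $\sV(f_{t+1})-\eta\le(1-1/T)(\sV(f_t)-\eta)$. Therefore
\[
W(\omega)\,[P^t(\omega,\mathcal{A})-\pi(\mathcal{A})]^2\le\sV(f_t)\le\eta+e^{-t/T}W(\worm),
\]
and $\mix(\omega,\delta)\le\lceil T\log(2/\delta^2\pi(\omega))\rceil$.
\end{proof}

Theorem~\ref{fast} leads to an approximation scheme in the usual way. To run the chain, we need to evaluate $m_v(k)$ to relative error
$\epsilon$ in time polynomial in $k$, $|a_v|$ and $1/\epsilon$. We call $\rho$ \emph{computable} if this can be done. For a polynomial
potential with rational coefficients, quadrature suffices.

\begin{corollary}\label{fpras}
If $\rho$ is repulsive and computable, there is an fpras for $Z$ on all graphs, with arbitrary masses, ferromagnetic couplings and
non-negative fields.
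\end{corollary}

\begin{proof}
By invariance, the fields can be replaced by couplings to one extra spin of unit length, which the proof of Theorem~\ref{fast} allows.
Isolated vertices can then be discarded. Since $Z\ge1$, the estimate leading to~\eqref{truncation} shows that $\<|\phi_v|^2\>\le\poly(s)$.

Draw $(A,x,y)$ from $\pi$. Reject it if $x\ne y$, and otherwise keep $A$ with probability $\theta^2m_x(d_x)/m_x(d_x+2)$. The retained current
has law $\mu$, and the success probability is $n\theta^2/\<|\sum_v\phi_v|^2\>\ge1/\poly(s)$. By Theorem~\ref{fast} we can thus sample from
$\mu$ in polynomial time, to any inverse-polynomial accuracy.

We have $Z((1-1/L)J)/Z(J)=\mu[(1-1/L)^{|A|}]$ and $\mu(|A|)=\<H\>\le\poly(s)$. For a suitable $L=\poly(s)$, Jensen's inequality shows that
this ratio is at least $1/2$, and the same holds at all smaller multiples of $J$. After $O(L\log(L/\epsilon))$ such reductions of $J$, the
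partition function is $1+O(\epsilon)$. Each ratio is the mean of a variable with values in $[0,1]$, so polynomially many samples determine
their product to relative error $\epsilon$.
\end{proof}

For the converse, we first show that failure of convexity produces a first-order transition in mean field. The Gaussian smoothing used here
is in the spirit of Ellis and Newman's study of the GHS inequality~\cite{EN}. For $h\in\RR$ let
$\Lambda_a(h)=\log\int e^{h\phi^1+a|\phi|^2}\rho(d\phi)$.

\begin{lemma}\label{smoothing}
If $u\mapsto\Lambda_a(\sqrt u)$ is concave on $[0,\infty)$ for every rational $a$, then $\rho$ is repulsive.
\end{lemma}

\begin{proof}
Take $a=-j$ with $j$ a positive integer. Completing the square shows that the convolution of $\rho$ with a Gaussian of variance $1/(2j)$ has
density $B_j(|\phi|^2)$, where $\log B_j(\ell)=\Lambda_{-j}(2j\sqrt\ell)-j\ell+\mathrm{const}$. So $B_j$ is log-concave, and these
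convolutions converge weakly to $\rho$.

A weak limit of log-concave probability measures on $\RR$ is a point mass or has a log-concave density~\cite{Borell}. Apply this to the
normalized restrictions of $B_j(\ell)d\ell$ to large compact subintervals of $(0,\infty)$ whose endpoints carry no limiting mass. It shows
that $\rho$ restricted to $\RR^N\setminus\{0\}$ is repulsive.

It remains to exclude an atom at $0$. If there were one, then $B_j(\ell_j)\to\infty$ for some $\ell_j\to0$. Since $\rho\ne\delta_0$, we
also have $B_j(\ell_j')\ge c$ for some $\ell_j'\in[c,C]$. By log-concavity, $B_j$ would tend to infinity uniformly on the first half of
$[\ell_j,\ell_j']$, contradicting its normalization.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{slow}]
By Lemma~\ref{smoothing}, choose a rational $a$ for which concavity fails. Absorb $a$ into $\rho$, and write $\Lambda=\Lambda_0$. The
function $\Lambda(\sqrt u)$ is increasing, unbounded and $o(u)$, and it is not concave. It therefore has an upper supporting line, of some
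slope $1/(2\beta)>0$, which touches it at two or more points. So $\Lambda(h)-h^2/2\beta$ has at least two global maximizers on $[0,\infty)$,
and by analyticity it has finitely many.

Let $\Lambda^*$ be the Legendre transform of $\Lambda$, and let $\Psi(\zeta)=\beta\zeta^2/2-\Lambda^*(\zeta)$ have maximum $\Psi_*$. By
Legendre duality, the maximizers of $\Psi$ on $[0,\infty)$ are the points $\zeta=h/\beta=\Lambda'(h)$ with $h$ as above, and $\Psi$ is
analytic near each of them. Let $\zeta_1<\zeta_2$ be the two smallest, let $p_i=\zeta_i\mathbf{e}_1$, and let
$X=\{\xi\in\RR^N:\Psi(|\xi|)=\Psi_*\}$. Since $\Lambda^*$ grows faster than quadratically, there is an integer $D\ge2$ such that
\begin{equation}
\Psi(|\xi|)-\Psi_*\le-c\,\min\{1,\dist(\xi,X)\}^D\,(1+|\xi|^2).
\label{growth}
\end{equation}

For $M$ independent spins with law $\rho$, let $\xi=M^{-1}\sum_i\phi_i$ and $q=M^{-1}\sum_i|\phi_i|^2$. We use the standard bounds
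\begin{equation}
\Pr(\xi\in Q)\le e^{-M\inf_Q\Lambda^*(|\cdot|)},\qquad
\Pr\bigl(|\xi-p_i|\le CM^{-1/2},\ q\le C\bigr)\ge e^{-M\Lambda^*(\zeta_i)-C\sqrt M}.
\label{cramer}
\end{equation}
The first is Chernoff's bound for a closed cube $Q$; we sum it over cubes of side $1/M$ to bound integrals from above. The second follows by
exponential tilting and the inequalities of Chebyshev and Markov.

(i) On the complete graph with $n=M$ and $J_e=\beta/M$ we have $H=\beta(M|\xi|^2-q)/2$. The total weight of the states with $k$ links is
\[
W_k=\int M^2|\xi|^2\,\frac{H^k}{k!}\,d\rho^{\otimes M}.
\]
Let $k_i$ be an even integer nearest to $\beta M\zeta_i^2/2$, and let $k_*=(k_1+k_2)/2$. For even $k$ the integrand is non-negative.
Hence~\eqref{cramer} and Stirling's formula give $W_{k_i}\ge e^{M\Psi_*-C\sqrt M}$ if $\zeta_i>0$. If $\zeta_1=0$ the same bound holds,
because then $\Psi_*=0$ and $W_0\ge cM$.

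We claim that $W_{k_*}\le e^{M(\Psi_*-c)}$. The event $q>\sqrt M$ has probability at most $e^{CM-M^{3/2}}$. Since $|H|\le\beta Mq/2$, its
contribution is negligible by Cauchy-Schwarz. On its complement, $|H|=\beta M|\xi|^2/2+O(\sqrt M)$. Write $|H|^{k_*}/k_*!$ as $e^{|H|}$
times a Poisson probability. When $\xi$ is in a small fixed neighbourhood of $X$, this probability is at most $e^{-cM}$. Outside that
neighbourhood, \eqref{growth} and~\eqref{cramer} supply the factor $e^{-cM}$. This proves the claim.

Start the chain from $\pi$ conditioned on $|A|=k_i$. By stationarity, it visits $|A|=k_*$ within $t$ steps with probability at most
$tW_{k_*}/W_{k_i}$. Each step changes $|A|$ by at most one. So there are two states, with $k_1$ and $k_2$ links, from which the chain stays
on opposite sides of $k_*$ for $e^{cM}$ steps with probability $1-o(1)$. At least one of them has $\mix(\omega,1/4)\ge e^{cM}$. Both have
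$O(M)$ links, and hence $W(\omega)\ge e^{-CM\log M}$, while $W(\worm)\le e^{CM}$.

(ii) We use the two coexisting phases as a Boolean variable, as Goldberg and Jerrum did for the Potts model~\cite{GJ12}. The function
\[
g(\xi)=\mathbf{e}_1\cdot\xi-\frac{|\xi|^2+\zeta_1\zeta_2}{\zeta_1+\zeta_2}
=-(|\xi|-\mathbf{e}_1\cdot\xi)-\frac{(|\xi|-\zeta_1)(|\xi|-\zeta_2)}{\zeta_1+\zeta_2}
\]
vanishes at $p_1$ and $p_2$. On $X$ it satisfies $g\le-c\,\Delta^2$, where $\Delta=\dist(\xi,\{p_1,p_2\})$. Given a small $\eta>0$, set
$\tau=\eta^{5D}$ and $M=\lceil(\tau\eta^4)^{-2}\rceil$. The \emph{gadget} is the complete graph on $M$ vertices, with couplings $\beta'/M$,
where $\beta'=\beta-2\tau/(\zeta_1+\zeta_2)$, and with field $\tau+b$ at each vertex, where $|b|\le\tau\eta^3$. Up to a constant factor, its
Boltzmann weight is $\exp(M[S(\xi)+\Lambda^*(|\xi|)]-\beta'q/2)$, where
\[
S(\xi)=\Psi(|\xi|)-\Psi_*+\tau g(\xi)+b\,\mathbf{e}_1\cdot\xi .
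\]
We have $S(p_i)=b\zeta_i$. If $\dist(\xi,X)\ge\eta^4$, then~\eqref{growth} gives $S\le-\tau(1+|\xi|^2)$. Otherwise
$S\le b\,\mathbf{e}_1\cdot\xi+\tau(C\eta^4-c\Delta^2)$.

Call the event $|\xi-p_i|\le\eta$ \emph{phase} $i$. Since $\sqrt M\le M\tau\eta^4$, these bounds and~\eqref{cramer} show that phase $i$ has
weight $\exp(Mb\zeta_i+O(M\tau\eta^4))$. They also show that $S\le-c\tau\eta^2(1+|\xi|^2)$ when $\Delta\ge\eta/2$. For small $\eta$, the
Gibbs measure of the gadget consequently satisfies
\begin{equation}
\bigl\langle e^{(1+|\xi|^2)/\eta}\,\mathbf{1}_{\Delta>\eta}\bigr\rangle\le e^{-1/\eta^2}.
\label{outside}
\end{equation}
As $b$ runs from $-\tau\eta^3$ to $\tau\eta^3$, the probability of phase $2$ passes from below $\eta$ to above $1-\eta$. Its derivative in
$b$ is $O(M)$.

Suppose we have an fpras for $Z$, with its failure probability reduced by taking medians. Raising the field by $1/M$ multiplies the partition
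function of the gadget by $\<e^{\mathbf{e}_1\cdot\xi}\>$, and this quantity determines the phase probabilities to within $O(\eta)$. Scanning
$b$ over a grid of spacing $\eta/M$, we find in time $\poly(1/\eta)$ a gadget whose phases both have probability $1/2+O(\eta)$.

The constants $\beta,\zeta_1,\zeta_2$ are needed only to accuracy $M^{-2}$, and the fpras supplies these too. On a single vertex it evaluates
$\Lambda$ to any inverse-polynomial accuracy. Fix disjoint rational intervals in $[0,\infty)$ isolating the maximizers $\beta\zeta_1$ and
$\beta\zeta_2$. The difference between the maxima of $\Lambda(h)-zh^2/2$ on these intervals is monotone in $z$, has slope bounded away from
zero, and vanishes at $z=1/\beta$. This locates $\beta$. The maxima have finite order, so a grid search then locates the $\zeta_i$.

Finally, take a bipartite graph with $k$ vertices and $\mathcal{I}$ independent sets. Put a copy of the gadget at each vertex. For each edge
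$ij$, with $i$ on the left, multiply the Boltzmann weight by
\[
\exp\bigl[K(\xi_i-p_1)\cdot(\xi_j-p_2)\bigr],\qquad K=C(k+\log(1/\epsilon)),\qquad\eta=\frac{c\,\epsilon}{k^2K}.
\]
Apart from a known constant factor, this adds ferromagnetic couplings $K/M^2$ and lowers each field by at most $CkK/M<\tau/2$. The result is
thus an instance of polynomial size with non-negative fields.

Up to a factor $e^{O(K\eta)}$, an edge contributes $e^{-K(\zeta_2-\zeta_1)^2}$ if $i$ is in phase $2$ and $j$ is in phase $1$, and
contributes $1$ for the other three pairs of phases. No edge is penalized exactly when the left vertices in phase $2$ and the right vertices
in phase $1$ form an independent set. By~\eqref{outside}, the configurations in which some gadget is in neither phase contribute at most
$k\exp(Ck^2K-\eta^{-2})$ to the mean of the product of the edge factors. That mean, taken over independent gadgets, is therefore
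$2^{-k}\mathcal{I}\,(1+O(\epsilon))$. It is a ratio of partition functions, so the fpras approximates $\mathcal{I}$.
\end{proof}

We close with three comments on scope. First, the polynomial in Theorem~\ref{fast} is large, and we have made no attempt to optimize it.
Second, the classification treats the mass as a free parameter, as is usual in field theory, and Theorem~\ref{slow} uses graphs of unbounded
degree. A measure which is not repulsive may still be tractable at particular masses, or on particular lattices. Third, the proofs of
Lemmas~\ref{ibp} and~\ref{radial} rest on the Griffiths-Ginibre inequalities, and this is what confines our argument to $N\le2$. It would be
interesting to know whether convexity in $|\phi|^2$ is the right criterion for every number of components.

\end{document}
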